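\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\TLP}{T_{\mathrm{LP}}}
\newcommand{\eps}{\varepsilon}

\title{A counting proof of the exact ratio of the Wang--Sitters\\
rounding scheme for graph balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wang--Sitters scheme for graph balancing solves a linear relaxation,
assigns each big job whose share on some machine reaches a threshold $\beta$,
and matches the remaining jobs to slots. Shavit determined its worst ratio to
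the optimum, over all permitted executions at the least feasible target, for
every $\beta \in (0,1)$. The answer can be written as
$\frac32 + \max\{(1-\beta)\lfloor 1/\beta\rfloor,\ \beta/2\}$. It is approached
but never attained, and its least value is $11/6$, at $\beta = 2/3$. We give a
short, self-contained proof of this theorem. For the upper bound we count, for
each $t$, the jobs larger than $t$ that are matched to a machine, and integrate
over $t$. This covers all thresholds together, needs no slot weights, and gives
a strict inequality directly. For the lower bound one star with at most
$\lfloor 1/\beta\rfloor + 2$ jobs suffices, under two settings of its
parameters.
\end{abstract}

\section{Introduction}

Slot rounding is usually analysed by weighing: the job matched to a slot is
charged to the fractional load of the slot before it. For the Wang--Sitters
scheme that charge needs corrections. The first slot may hold a big job and
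needs its own estimate, and the last slot has to be tracked to make the bound
strict. In this note we count instead. Among the jobs larger than any given
size, the number matched to a machine exceeds their total share there by less
than one. The upper bound needs no other property of the slots.

\emph{Graph balancing} asks for a schedule of minimum makespan when each job
has one size and at most two allowed machines. Ebenlendr, Kr\v{c}\'al and Sgall
\cite{EKS14} gave a $7/4$-approximation and showed that ratios below $3/2$ are
NP-hard to achieve. Wang and Sitters \cite{WS16} obtained $11/6$ from a much
simpler scheme, which puts a threshold test in front of the rounding of Shmoys
and Tardos \cite{ST93}. Their analysis covers thresholds
$\beta \in (\frac12,1)$. Schwartz and Yeheskel \cite{SY21} showed, for a variant
with orientation costs, that this analysis is tight against the target of the
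relaxation.

Shavit \cite{Sha26} proved tightness against the optimum, showed that the bound
is never attained, and extended the scheme to $\beta \le \frac12$. Throughout,
put
\begin{equation}\label{eq:rho}
  k = \lfloor 1/\beta \rfloor, \qquad
  \rho(\beta) = \tfrac32 + \max\bigl\{\,k(1-\beta),\ \tfrac\beta2\,\bigr\}.
\end{equation}
His main result \cite[Corollary~26]{Sha26} is that, for every
$\beta \in (0,1)$, the supremum of makespan divided by optimum, over all
instances and all executions at the least feasible target, equals $\rho(\beta)$
and is not attained. He writes the value as $\frac32 + k(1-\beta)$ for
$\beta \le \frac12$ and as $\max\{\frac32+\frac\beta2,\ \frac52-\beta\}$ for
$\beta > \frac12$. This agrees with \eqref{eq:rho}, since $k(1-\beta) \ge 1$ in
the first range and $k = 1$ in the second. At Wang and Sitters' threshold it is
$\rho(\frac23) = \frac{11}6$.

\paragraph{Contributions.}
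We reprove this result in full (Corollary~\ref{cor:main}).
\begin{enumerate}
\item \textbf{One star for the lower bound} (Theorem~\ref{thm:star}). The two
constructions that \cite{Sha26} uses for general $\beta$ are merged and share
one feasibility check. The extra job and machine that fix the target in each of
them are no longer needed. Three jobs on three machines suffice at every
$\beta > \frac12$.

\item \textbf{One count for the upper bound} (Proposition~\ref{prop:ceiling}).
This is the main simplification. A pigeonhole bound
(Lemma~\ref{lem:count}) replaces the chain of slot weights, the estimate for
the first slot and the bookkeeping for the last. The proof does not distinguish
$\beta \le \frac12$ from $\beta > \frac12$.
\end{enumerate}

\paragraph{Status of the results.}
The proofs use no lemma from the papers cited and no computation. The theorem
is Shavit's, the star is adapted from his instances and those of \cite{SY21},
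and the count itself is a familiar property of slot rounding.
Section~\ref{sec:relation} gives the attributions and compares the proofs.

\section{Preliminaries}\label{sec:prelim}

An instance has a nonempty finite set of jobs. Job $j$ has size $p_j > 0$ and
one or two allowed machines. The load of a machine is the total size assigned
to it, the makespan is the largest load, and $\OPT$ is the least possible
makespan.

At a \emph{target} $T$, job $j$ is \emph{big} if $p_j > T/2$. The relaxation of
\cite{EKS14} requires $p_j \le T$ for all $j$, and asks for \emph{shares}
$x_{ij} \ge 0$, zero unless $i$ is allowed for $j$, such that
\[
  \sum_i x_{ij} = 1 \quad \forall j, \qquad
  \sum_j x_{ij}p_j \le T \quad \forall i, \qquad
  \sum_{j \text{ big}} x_{ij} \le 1 \quad \forall i .
\]
We call the last two the \emph{load constraint} and the \emph{big-job
constraint} of machine $i$. An optimal schedule is feasible at $T = \OPT$,
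since it cannot put two big jobs together. The feasible pairs $(T,x)$ with
$T \le \OPT$ form a compact set, because a job that is big at $T$ stays big
near $T$. So there is a least feasible target $\TLP$, and
\begin{equation}\label{eq:sandwich}
  \max_j p_j \ \le\ \TLP \ \le\ \OPT .
\end{equation}

\paragraph{The steps.}
Fix $\beta \in (0,1)$ and a feasible target $T$.
\begin{description}
\item[Step 1.] Choose any feasible $x$.
\item[Step 2.] Assign each big job $j$ that has some share $x_{ij} \ge \beta$
to any one such machine $i$. We say that $i$ \emph{seizes} $j$. All other jobs
\emph{survive}.
\item[Step 3.] On each machine $i$, lay the survivors end to end from $0$ in
nonincreasing order of size, giving job $j$ a half-open interval
$[\,\cdot\,,\cdot\,)$ of length $x_{ij}$. \emph{Slot} $z = 1,2,\dots$ of the
machine is $[z-1,z)$. Choose any \emph{valid matching}: send each survivor to a
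slot that its interval on that machine meets, with at most one job per slot.
\end{description}
A valid matching exists by Hall's theorem, since each survivor has total length
$1$ and each slot holds length at most $1$. An \emph{execution} is any way of
making the choices in these steps, and $\ALG$ is its makespan.

\paragraph{Per-machine notation.}
Fix an execution and a machine $i$. Let $S$ be the set of jobs that $i$ seizes.
For $t \ge 0$ let
\[
  N(t) = \#\{\,j \text{ matched to a slot of } i : p_j > t\,\}, \qquad
  X(t) = \sum_{j \text{ survives},\ p_j > t} x_{ij} .
\]

\begin{lemma}[counting bound]\label{lem:count}
$N(t) \le \lceil X(t) \rceil$ for every $t \ge 0$.
\end{lemma}

\begin{proof}
The survivors larger than $t$ come first in the order, so their intervals tile
$[0, X(t))$. That interval meets $\lceil X(t) \rceil$ slots, and each slot
takes at most one job.
\end{proof}

\section{The ratio is exactly \texorpdfstring{$\rho(\beta)$}{rho(beta)} at
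every threshold}\label{sec:main}

\begin{theorem}[the star]\label{thm:star}
Let $\beta \in (0,1)$ and $\eps \in (0,\frac13)$. Some instance with at most
$k+2$ jobs on $k+2$ machines has $\TLP = \OPT = 1+3\eps$ and an execution at
that target with makespan $\rho(\beta) + 3\eps$.
\end{theorem}

\begin{proof}
Put $T = 1+3\eps \in (1,2)$ and take $a$, $h$, $r$ from the table. In its
second row $k = 1$.
\[
\begin{array}{c|ccc}
 & a & h & r \\ \hline
\beta < 2/3   & \beta         & \eps  & 1-k\beta \\
\beta \ge 2/3 & 1-\beta+\eps  & \beta & \beta/2
\end{array}
\]
In both rows
\[
  a < \tfrac23, \qquad ka \le 1, \qquad 0 \le r < \tfrac12, \qquad
  ka + \tfrac h2 + r \le 1+\eps, \qquad k + \tfrac12 + r = \rho(\beta).
\]
(In the first row $r < \frac12$ because $2k\beta \ge (k+1)\beta > 1$.)

\emph{The instance.} There are $k$ big jobs, one of size $T$ and the others of
size $1$, and a \emph{rider} of size $\frac12$. Each of these $k+1$ jobs is
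allowed on machine $0$ and on a private machine of its own. A \emph{filler} of
size $r$, omitted if $r = 0$, is allowed only on machine $0$. The rider and the
filler are not big. Every job can have a machine to itself and the largest has
size $T$, so $\TLP = \OPT = T$ by \eqref{eq:sandwich}.

\emph{A feasible solution.} On machine $0$ give share $a$ to each big job, $h$
to the rider and $1$ to the filler. Put the remainders on the private machines,
whose constraints hold because each sees only one job. Machine $0$ has big-job
share $ka \le 1$ and fractional load
\[
  a(k+3\eps) + \tfrac h2 + r \ \le\ 1 + \eps + 3\eps a \ \le\ T .
\]

\emph{The execution.} If $\beta < \frac23$, let machine $0$ seize all the big
jobs, as $a = \beta$ permits. The rider and the filler then occupy $[0,\eps)$
and $[\eps,1+\eps)$ there; match them to slots $1$ and $2$. If
$\beta \ge \frac23$, the big job survives, because its shares $a < \frac23$ and
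$\beta-\eps$ are both below $\beta$. The three jobs occupy $[0,a)$,
$[a,1+\eps)$ and $[1+\eps,2+\eps)$ on machine $0$; match them to slots $1$, $2$
and $3$. Either way machine $0$ receives every job, for a load of
$k + 3\eps + \frac12 + r = \rho(\beta) + 3\eps$.
\end{proof}

\begin{proposition}[the strict ceiling]\label{prop:ceiling}
For every $\beta \in (0,1)$, every execution at a feasible target $T$ has
$\ALG < \rho(\beta)\,T$.
\end{proposition}

\begin{proof}
Scale so that $T = 1$ and fix a machine $i$. Every size is at most $1$, so
$p_j = \int_0^1 \mathbf 1[p_j > t]\,dt$. Hence the load of $i$ is
$\sum_{j \in S} p_j + \int_0^1 N$, while its load constraint gives
$\sum_{j \in S} x_{ij}p_j + \int_0^1 X \le 1$. By Lemma~\ref{lem:count} the
step function $N - X$ is strictly below $1$ everywhere. Subtracting, and using
that bound on $[0,\frac12]$, we get
\begin{equation}\label{eq:key}
  \text{load}
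  \ \le\ 1 + \sum_{j \in S} (1-x_{ij})p_j + \int_0^1 (N-X)
  \ <\ \tfrac32 + |S|(1-\beta) + \int_{1/2}^1 (N-X).
\end{equation}

\emph{No big job is matched to $i$.} Then $N = 0$ on $[\frac12,1]$, so the last
integral is at most $0$. The big-job constraint gives $|S|\beta \le 1$, so
$|S| \le k$ and the load is below $\frac32 + k(1-\beta)$.

\emph{A big job $q$ is matched to $i$.} Since $q$ survived, its share on its
other machine is below $\beta$, so $x_{iq} > 1-\beta$. The big-job constraint
then leaves no room for a seized job, so $S = \varnothing$. It also gives
$N(\frac12) \le \lceil X(\frac12) \rceil \le 1$, so $q$ is the only big job
matched to $i$. Therefore $N - X \le 1 - x_{iq} < \beta$ on $[\frac12,1]$, and
the load is below $\frac32 + \frac\beta2$.
\end{proof}

\begin{corollary}[Shavit's theorem]\label{cor:main}
Let $\beta \in (0,1)$. Over all instances and all executions at $\TLP$, the
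suprema of $\ALG/\OPT$ and of $\ALG/\TLP$ both equal $\rho(\beta)$, and neither
is attained. The unique minimizer of $\rho$ is $\beta = \frac23$, with value
$\frac{11}6$. The function $\rho$ is unbounded as $\beta \downarrow 0$ and jumps
at $\beta = 1/n$ for every integer $n \ge 2$.
\end{corollary}

\begin{proof}
By \eqref{eq:sandwich} and Proposition~\ref{prop:ceiling},
$\ALG/\OPT \le \ALG/\TLP < \rho(\beta)$. In Theorem~\ref{thm:star} both ratios
equal $(\rho(\beta)+3\eps)/(1+3\eps)$, which tends to $\rho(\beta)$ as
$\eps \downarrow 0$.

The rest is read from \eqref{eq:rho}. We have $\rho(\frac23) = \frac{11}6$, and
$\max\{1-\beta,\ \beta/2\} > \frac13$ for $\beta \ne \frac23$. Also
$\rho(\beta) \ge k + \frac12$. Finally, $k$ drops from $n$ to $n-1$ as $\beta$
rises past $1/n$, so $\rho$ drops by $1 - 1/n$.
\end{proof}

\begin{remark}[three jobs at the published threshold]\label{rem:three}
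At $\beta = \frac23$ the star has three jobs on three machines. Dividing all
sizes by $T$ gives $\TLP = \OPT = 1$ and makespan $1 + \frac5{6T}$. As $T$
ranges over $(1,2)$ this takes every value $\frac{11}6 - \delta$ with
$0 < \delta < \frac5{12}$. So the three-job statement
\cite[Theorem~2]{Sha26} is included.
\end{remark}

\begin{remark}[the strict threshold test]\label{rem:strict}
Suppose Step~2 tests $x_{ij} > \beta$ instead. Then the unattained supremum is
\eqref{eq:rho} with $k' = \lceil 1/\beta \rceil - 1$ in place of $k$
\cite[Section~6]{Sha26}, and the same proof shows it. In
Proposition~\ref{prop:ceiling} the first case now has $|S|\beta < 1$, so
$|S| \le k'$. The second has $x_{iq} \ge 1-\beta$, which still forces
$S = \varnothing$ and $N - X \le \beta$ on $[\frac12,1]$. Inequality
\eqref{eq:key} supplies the strictness, and $\beta = \frac12$ needs no separate
treatment. For $\beta \ge \frac23$ the star works unchanged. For
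$\beta < \frac23$ use the star of a slightly larger threshold $\beta'$. It has
$\lfloor 1/\beta' \rfloor = k'$ big jobs, which machine $0$ may seize because
$\beta' > \beta$. Now let $\eps \downarrow 0$ and $\beta' \downarrow \beta$.
\end{remark}

\section{Relation to the earlier proofs}\label{sec:relation}

\paragraph{The upper bound.}
The analyses in \cite{WS16}, \cite[Lemmas~8 and~11]{SY21} and \cite{Sha26} all
start from the charge of \cite{ST93}: the largest size meeting a slot is at
most the fractional load of the previous slot. When a big job is matched, that
charge alone gives only $2T$. To do better they open up the first slot and
bound its load from below, using the big job's share and the largest size in
the second slot. For the strict bound at all thresholds, \cite{Sha26} keeps the
load of the last slot in the chain (Lemma~1), treats three cases above one half
(Propositions~5 and~16), and argues separately at or below one half (Lemma~21
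and Theorem~22). Machines with no slot, or only one, are handled on the side.

In \eqref{eq:key} no individual slot appears. Cutting the integral at
$t = \frac12$ does the work of the first-slot estimate. Strictness is the
inequality $\lceil y \rceil < y+1$. The number of seized jobs enters as $|S|$,
so it does not matter whether it can exceed one. The two remaining cases are
the two terms of the maximum in \eqref{eq:rho}.

Several ingredients are borrowed. That a seized job and a surviving big job
cannot both have a share on one machine is Wang and Sitters' observation. The
bound $N(\frac12) \le 1$ corresponds to \cite[Observation~3]{SY21}, and
$|S| \le k$ is from \cite{Sha26}. Controlling a weighted sum by rounding the
counts of sorted prefixes is a known method; it underlies the utility guarantee
of Budish, Che, Kojima and Milgrom \cite{BCKM13}. Writing a sum as an integral
of counts above a level is the layer-cake formula, used in load balancing for
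example in \cite{IS20}. Our contribution is to apply these to the
Wang--Sitters scheme with the integral split at $T/2$.

\paragraph{The lower bound.}
Up to perturbation, the two rows of our table are the share patterns of the two
instances in \cite[Lemma~12]{SY21}. Leaving the partner machines otherwise
empty, so that $\OPT = T$, and stacking $k$ seized jobs on one machine are
Shavit's ideas \cite[Theorem~2, Lemma~18, Theorem~19]{Sha26}, as are the names
rider and filler. The change here is in the perturbation. For general $\beta$
he shrinks jobs to make room, differently in his two constructions, and adds an
isolated job to fix the target. We keep the limiting sizes and enlarge a single
big job, which fixes the target and makes the room in both rows. A target
slightly above $1$ also appears in his six-job family
\cite[Theorem~10]{Sha26}, which is not tight against the optimum.

\section{Summary of results}

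\paragraph{Proved.}
For every $\beta \in (0,1)$, the scheme run at the least feasible target has
worst-case ratio exactly $\rho(\beta)$, against the optimum and against that
target, and no execution attains it (Corollary~\ref{cor:main}). The proof
consists of Lemma~\ref{lem:count}, Theorem~\ref{thm:star} and
Proposition~\ref{prop:ceiling}. It also yields the three-job witnesses for
$\frac{11}6$ and the value under the strict test (Remarks~\ref{rem:three}
and~\ref{rem:strict}).

\paragraph{Not addressed.}
The star uses the freedom to choose both $x$ and the matching. That
$\frac{11}6$ persists at $\beta = \frac23$ for a best matching, or for an
adversarially chosen vertex $x$, is a separate result \cite{Sha26b}, which we
do not reprove.

\appendix
\section{Restatement checks}

\paragraph{Theorem~\ref{thm:star}.}
The statement asks for one execution for each $\beta$ and $\eps$. Reciprocal
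thresholds are covered: there $r = 0$, the filler is absent, and the rider is
the only survivor. The survivors always have distinct sizes, so no rule for
breaking ties is used.

\paragraph{Proposition~\ref{prop:ceiling}.}
The statement covers every execution and every machine. If no survivor has a
share on $i$, then $N = X = 0$ and \eqref{eq:key} is still strict. A job seized
by another machine only adds a nonnegative term to the load constraint of $i$,
which the proof drops. A big job with one allowed machine has share $1$ there
and is seized, so the job $q$ does have another machine.
Lemma~\ref{lem:count} holds for every ordering of equal sizes.

\end{document}
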